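\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Thresholds for Unsupervised Ensemble Learning\\ with Unknown Groups of Dependent Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unsupervised ensemble learning, the predictions of many classifiers on $n$ unlabeled instances are used to construct a meta-learner. When the classifiers form $K$ unknown groups with dependent errors, two questions arise: (i) which dependencies can be found; and (ii) how accurate the meta-learner can be. We answer both as $K\to\infty$, for binary classifiers in groups of fixed size. The joint law within a group is arbitrary, as long as it is bounded away from zero and better than random on average. The lower bounds are for ensembles whose group laws are drawn independently from any prior, with the classifiers in random order.

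For $n=K^{o(1)}$, each pair of classifiers in a group has a sharp threshold $n=(\log K)/w$ at which it can be linked. Here $w$ is the largest shared information, or multiterminal secret key capacity, of a set containing the pair. For a fixed prior and $n$ proportional to $\log K$, we determine the exact error exponent of the best meta-learner that knows the prior, at all but countably many ratios. Both limits are attained in polynomial time without labels, and revealing the labels improves neither. In the latent variable model of Jaffe et al.\ with identical parameters, the optimal exponent passes at a single threshold from that of vote counting to that of the oracle. For this model we also find the recovery threshold when the group size grows.
\end{abstract}

\section{Introduction}

In crowdsourcing, computational biology and weak supervision, one often has the predictions of many classifiers and no labeled data with which to combine them. The classical approach is that of Dawid and Skene \cite{DS}, in which the classifiers are independent given the true label. This model is well understood. Its parameters can be estimated by spectral methods \cite{Parisi,JNK}, and Gao, Lu and Zhou \cite{GLZ} found the exact exponential rate at which the optimal error decreases with the size of the ensemble.

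Real classifiers, however, share data and design, and so they share errors. Panels of language models are a recent example \cite{BPK,Kohli}. Jaffe, Fetaya, Nadler, Jiang and Kluger \cite{Jaffe} modeled this by unknown groups of classifiers, each group driven by its own latent variable. They posed two problems: to estimate the groups, and to use them in an improved meta-learner. Their method clusters a score matrix computed from the covariances, and its analysis concerns the population covariance matrix.

Finite sample guarantees for such problems are known up to constant factors. Latent trees on $m$ variables can be learned from $O(\log m)$ instances under depth and separation conditions \cite{Choi}. In weak supervision, the dependency graph can be learned from $O(m\log m)$ instances \cite{Bach}, and under further conditions from $O(d^2\log m)$ instances, where $d$ is its maximal degree \cite{Varma}. Arbitrary dependence within groups was allowed in \cite{SL}, but with the groups known. These results do not locate the point at which a dependency becomes detectable. Nor do they say how well one can predict when only part of the structure can be learned.

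In this paper we give sharp asymptotic answers to both problems of \cite{Jaffe}. Our model, described in Sec.~\ref{sec:setup}, has a growing number $K$ of groups of fixed size, each with its own nondegenerate joint law. The lower bounds are for random ensembles.

In Sec.~\ref{sec:groups} we determine what $n=K^{o(1)}$ instances reveal about the groups. At the rate $\rho=(\log K)/n$, every group splits into \emph{blocks}, defined by its entropy function. Up to ties at the threshold, almost all blocks can be recovered by an algorithm that knows only the group size. No procedure can tell which blocks belong together. As $n$ grows, the blocks merge in a sequence of sharp transitions.

In Sec.~\ref{sec:meta} we find the optimal error exponent as a function of $\rho$, when the prior on the group laws is fixed and known. It is attained by adding one score per block. Thus the partial information that the data hold about the missing links does not improve the exponent. In Sec.~\ref{sec:latent} we specialize to the latent variable model of \cite{Jaffe}, where we also treat groups of growing size.

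Several ingredients come from information theory. Shared information arose as the secret key capacity of Csisz\'ar and Narayan \cite{CN}; see \cite{Chan15}. Our blocks are the info-clusters of Chan et al.\ \cite{Chan16}, which are principal partitions in the sense of Narayanan \cite{Narayanan}. Clustering by empirical multivariate information was studied by Raman and Varshney \cite{RV}. For groups of size two, our threshold is the analogue of the mutual information threshold for aligning two databases \cite{DCK,SGE}. Sequences of sharp recovery thresholds are known for planted subgraphs \cite{LPRZ}. To our knowledge, it is new that the info-clusters are exactly the recoverable structure, and so is the formula for the error exponent. Both lower bounds follow from one inequality for shuffled samples, Lemma~\ref{lem:shuffle}.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Notations.}
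Let $Y\in\{\pm1\}$ be the label of a random instance, with fixed positive class probabilities. Let $f=(f_1,\dots,f_m)\in\{\pm1\}^m$ be the predictions of $m$ classifiers. Their sensitivities and specificities are $\psi_i=\Pr(f_i=1|Y=1)$ and $\eta_i=\Pr(f_i=-1|Y=-1)$. A set in a subscript denotes a subvector or a marginal law. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

\paragraph{A model for groups of dependent classifiers.}
Fix an integer $g\ge2$ and a constant $\beta>0$. A \emph{group law} is a pair $\theta=(P^+,P^-)$ of distributions on $\{\pm1\}^g$, which describe $g$ classifiers given $Y=1$ and $Y=-1$. We require that
\begin{equation}\label{eq:reg}
P^\pm(z)\ge\beta\ \text{ for all }z,\qquad \frac1g\sum_{a=1}^g(\psi_a+\eta_a-1)\ge\beta .
\end{equation}
An \emph{ensemble} of $m=gK$ classifiers consists of group laws $\theta_1,\dots,\theta_K$ and a bijection between the classifiers and the slots $[K]\times[g]$. Given $Y$, the groups are independent and group $k$ follows $\theta_k$. For a prior $\Lambda$ on group laws, a \emph{$\Lambda$-ensemble} has i.i.d.\ $\theta_k\sim\Lambda$ and an independent, uniformly random bijection.

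In the model of \cite{Jaffe}, the members of group $k$ are independent noisy copies of a binary latent variable $\alpha_k$. We need this structure only in Sec.~\ref{sec:latent}. In particular, the dependence within a group may be invisible to all pairwise statistics. A group may also consist of several independent parts, so smaller groups and conditionally independent classifiers are allowed.

\paragraph{Problem Formulation.}
We observe the $m\times n$ matrix $Z$ of predictions on $n$ i.i.d.\ instances. Throughout,
\begin{equation}\label{eq:regime}
K\to\infty,\qquad n\to\infty,\qquad \log n=o(\log K).
\end{equation}
We consider the following problems:
\begin{enumerate}
\item Which pairs of classifiers can be recognized as members of the same group?
\item A meta-learner uses $Z$ to choose a rule $\hat h:\{\pm1\}^m\to\{\pm1\}$. Let $\err(\hat h)$ be the probability that $\hat h(f)\ne Y$ on a new instance, given the ensemble and $\hat h$. How small can $\err(\hat h)$ be?
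\end{enumerate}

\section{Estimating the groups}
\label{sec:groups}

\paragraph{The blocks of a group.}
Fix a group law $\theta$, and for $C\subseteq[g]$ write $H(C)=H(f_C|Y)$ for the conditional entropy. The total correlation of a family $\cQ$ of disjoint sets is
\[
T(\cQ)=\sum_{C\in\cQ}H(C)-H\Big(\bigcup_{C\in\cQ}C\Big).
\]
It is the divergence, given $Y$, of their joint law from the product of their marginals. The \emph{shared information} of a set $S$ with $|S|\ge2$, and the \emph{link strength} of a pair $a\ne b$, are
\begin{equation}\label{eq:SI}
\SI(S)=\min_{\cQ}\frac{T(\cQ)}{|\cQ|-1},\qquad w_\theta(a,b)=\max_{S\ni a,b}\SI(S),
\end{equation}
where $\cQ$ ranges over the partitions of $S$ into at least two parts.

The denominator has a simple meaning here. An impostor for $S$ can be assembled from pieces of $|\cQ|$ different groups. With one piece fixed there are about $K^{|\cQ|-1}$ such sets, and each imitates $S$ with probability at most about $e^{-nT(\cQ)}$. All impostors disappear once $n\,\SI(S)$ exceeds $\log K$.

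The following lemma is known \cite{Narayanan,Chan16}. We include its short proof, with all other proofs, in the appendix.

\begin{lemma}\label{lem:blocks}
For each $\rho\ge0$ there is a partition $\cP_\rho(\theta)$ of $[g]$ such that $a\neq b$ lie in the same block if and only if $w_\theta(a,b)>\rho$. Every nonempty family $\cQ$ of its blocks satisfies
\begin{equation}\label{eq:merge}
T(\cQ)\le(|\cQ|-1)\rho .
\end{equation}
\end{lemma}

\paragraph{The recovery threshold.}
Algorithm~\ref{alg} first estimates the labels by a vote, and then thresholds the empirical shared information. It uses only $Z$ and $g$, and runs in time $O(nm^g)$.

\begin{algorithm}[t]
\caption{Estimating the blocks}\label{alg}
\begin{algorithmic}[1]
\State Compute the mean of each column of $Z$. Label an instance $+1$ if its mean exceeds the midpoint of the largest and smallest means, and $-1$ otherwise.
\For{all $S\subseteq[m]$ with $2\le|S|\le g$}
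\State Compute $\widehat{\SI}(S)$ by Eq.~\eqref{eq:SI}, from the empirical law of the rows $S$ and these labels.
\State Accept $S$ if $n\,\widehat{\SI}(S)>t$, where $t=\log m+2^{g+2}\log(n+1)$.
\EndFor
\State Form the connected components of the hypergraph of accepted sets.
\State Split components larger than $g$ into singletons, and return the resulting clusters.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:groups}
Assume \eqref{eq:reg} and \eqref{eq:regime}. Fix $\eps\in(0,1)$ and let $\rho=(\log K)/n$. Call a pair of classifiers from the same group \emph{strong} if its link strength exceeds $(1+\eps)\rho$, and \emph{weak} if it is at most $(1-\eps)\rho$.
\begin{enumerate}
\item[(a)] Uniformly over all ensembles, all but an expected $o(K)$ groups have the following property. The group is a union of clusters of Algorithm~\ref{alg}, and these clusters join all its strong pairs and none of its weak pairs.
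\item[(b)] Consider a $\Lambda$-ensemble, where $\Lambda$ may depend on $K$. Let any procedure, given $Z$, $\Lambda$ and the true labels, output a list of at most $K^{1+o(1)}$ pairs. Then the expected number of weak pairs on the list is $o(K)$.
\end{enumerate}
\end{theorem}

Part (b) applies to any estimate of the groups by clusters of size at most $g$. It also rules out a short list of candidate partners for each classifier.

\paragraph{Shuffling hides dependence.}
The basis of the lower bounds is the following inequality, which is in the spirit of Wyner's soft covering lemma \cite{Wyner}. Let $U=(U_1,\dots,U_r)$ have law $\mu$ on a finite product space. For a partition $\cQ$ of $[r]$ let $\mu_\cQ=\bigotimes_{C\in\cQ}\mu_C$, and let $\mu_0$ be the product of the $r$ single marginals.

\begin{lemma}\label{lem:shuffle}
Write $J$ independent copies of $U$ as the rows of a $J\times r$ array, and shuffle each column uniformly and independently. The law $\mathsf M_J$ of the resulting array satisfies
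\begin{equation}\label{eq:shuffle}
D(\mathsf M_J\|\mu_0^{\otimes J})\le\sum_{j=1}^J\E\log\sum_{\cQ}j^{|\cQ|-r}\,\frac{\mu_\cQ(U)}{\mu_0(U)},
\end{equation}
where $\cQ$ ranges over all partitions of $[r]$.
\end{lemma}

The partition into singletons contributes $1$ to the inner sum. When the $U_l$ are the data of the blocks of a group, Eq.~\eqref{eq:merge} makes all other terms small.

To state this, take a $\Lambda$-ensemble and a level $\rho'\geq 0$. Call $\cP_{\rho'}(\theta_k)$ the \emph{shape} of group $k$, and let $K_\cP$ count the groups of shape $\cP$. We give each group two auxiliary variables, drawn independently given the group laws. The first is a \emph{test vector} in $\{\pm1\}^g$ with law $Q_{\theta_k}$, where $\theta\mapsto Q_\theta$ is any measurable map. The second is a \emph{tag}, uniform on $[M]$.

The \emph{record} of a block consists of its rows of $Z$, its entries of the test vector, and the tag of its group. For each shape $\cP$ and each $B\in\cP$, list the $K_\cP$ corresponding records in uniformly random order, independently across lists. Let $\mathsf M$ be the law of these lists given the labels and the counts $K_\cP$. Let $\mathsf M_0$ be the law under which the records have the same marginals but are all independent.

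\begin{lemma}\label{lem:decouple}
Assume \eqref{eq:reg} and \eqref{eq:regime}, and fix $\eps\in(0,1)$. If $n\rho'\le(1-\eps)\log K$ and $M\le K^{\eps/2}$, then $\E D(\mathsf M\|\mathsf M_0)=o(K)$, uniformly in $\Lambda$ and $Q$.
\end{lemma}

The matrix $Z$ is obtained from the lists by putting all $m$ rows in uniformly random order. Hence any procedure that uses $Z$ and the labels can be run on the lists.

\section{The optimal meta-learner}
\label{sec:meta}

\paragraph{Voting by blocks.}
A \emph{block score} is a real function $\phi(\vartheta,z)$, defined for every $s\le g$, every pair $\vartheta$ of distributions on $\{\pm1\}^s$ and every $z\in\{\pm1\}^s$. It is required to be continuous in $\vartheta$, and unchanged when the $s$ coordinates are permuted in both arguments. Given $\phi$ and a number $\tau$, we predict by
\begin{equation}\label{eq:rule}
\hat h(f)=\sign\Big(\sum_{B}\phi(\hat\theta_B,f_B)-\tau K\Big).
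\end{equation}
Here $B$ ranges over the clusters of Algorithm~\ref{alg}, and $\hat\theta_B$ is the pair of empirical laws of the rows $B$ in the two estimated classes.

\paragraph{The error exponent.}
Let $\Phi_\theta(z)=\sum_{B\in\cP_\rho(\theta)}\phi(\theta_B,z_B)$, and define
\begin{equation}\label{eq:E}
\cE(\rho)=\sup_{\phi,\ 0<\lambda<1}\ -\int\Big[\lambda\log\E_{P^+}e^{-\Phi_\theta/\lambda}+(1-\lambda)\log\E_{P^-}e^{\Phi_\theta/(1-\lambda)}\Big]d\Lambda(\theta).
\end{equation}
For comparison, the Chernoff exponent of an oracle that knows the whole ensemble is
\[
\cE_*=\sup_{0<\lambda<1}\ -\int\log\sum_zP^+(z)^\lambda P^-(z)^{1-\lambda}\,d\Lambda(\theta).
\]

\begin{theorem}\label{thm:meta}
Consider $\Lambda$-ensembles for a fixed prior $\Lambda$ on laws satisfying \eqref{eq:reg}. Let $(\log K)/n\to\rho\in(0,\infty)$, and assume that $\Lambda$-almost surely no link strength equals $\rho$. Fix $\eps>0$.
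\begin{enumerate}
\item[(a)] There are $\phi$ and $\tau$, depending on $\Lambda$, $\rho$, $\eps$ and the class probabilities, such that the rule \eqref{eq:rule} is computable in polynomial time and, with probability tending to one,
\[
\err(\hat h)\le e^{-K(\cE(\rho)-\eps)}.
\]
\item[(b)] Every meta-learner, even one that knows $\Lambda$ and the true labels of the $n$ instances, satisfies with probability tending to one
\[
\err(\hat h)\ge e^{-K(\cE(\rho)+\eps)}.
\]
\item[(c)] We have $\cE(\rho)\le\cE_*$. If the blocks of $\cP_\rho(\theta)$ are independent given $Y$ for almost every $\theta$, then equality holds, and (a) holds for one rule that depends only on $g$ and $\beta$.
\end{enumerate}
\end{theorem}

The assumption on $\rho$ excludes at most countably many values. At one extreme, $\SI(S)\le\log2$ for every $S$. So for $\rho>\log 2$ all blocks are singletons, and weighted votes achieve the optimal exponent however strong the dependence is. At the other extreme, if $\rho$ is below all positive link strengths, then $\cP_\rho=\cP_0$. Its blocks are independent by Eq.~\eqref{eq:merge}, and part (c) applies.

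\paragraph{Remark on the lower bound.}
Part (b) does not follow from Theorem~\ref{thm:groups}. Below its threshold a link cannot be identified, but the data may still narrow the candidates by a power of $K$, and a Bayesian learner could average over them. To show that this does not help, we need an error of $o(K)$ in Lemma~\ref{lem:decouple}, although the information involved is of order $K\log K$.

\section{The latent variable model}
\label{sec:latent}

We now consider the model of \cite{Jaffe} with identical, fixed parameters. Each group has a latent variable $\alpha\in\{\pm1\}$ with
\[
\Pr(\alpha=1|Y=1)=p,\qquad \Pr(\alpha=1|Y=-1)=q,\qquad 0<q<p<1 .
\]
Given $\alpha$, its members are independent of each other and of $Y$. With respect to $\alpha$, each has sensitivity $\psi^\alpha\in(0,1)$ and specificity $\eta^\alpha\in(0,1)$, where $\psi^\alpha+\eta^\alpha>1$. The partition into $K$ groups of size $g$ is uniformly random. For members $f_1,\dots,f_g$ of one group, define
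\[
I_\infty=I(\alpha;f_1|Y),\qquad I_g=\frac{g\,I_\infty-I(\alpha;f_1,\dots,f_g|Y)}{g-1}.
\]

\subsection{Groups of fixed size}

\begin{corollary}\label{cor}
In this model, fix $g\ge2$ and let $(\log K)/n\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\rho<I_g$, Algorithm~\ref{alg} recovers all but an expected $o(K)$ groups, and the oracle exponent $\cE_*$ is attained without labels.
\item[(b)] If $\rho>I_g$, any list of $K^{1+o(1)}$ pairs computed from the data contains an expected $o(K)$ pairs from a common group. The optimal exponent is that of thresholding the number of positive votes. For $g\ge3$ it is strictly smaller than $\cE_*$.
\end{enumerate}
\end{corollary}

\subsection{Groups of growing size}

The case $K\ll m$ was one motivation for the model in \cite{Jaffe}. Define the \emph{overlap} of an estimated partition as the largest fraction of correctly assigned classifiers, over all one-to-one matchings of clusters to groups.

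\begin{theorem}\label{thm:large}
In this model, let $K\to\infty$ and $g\to\infty$ at any relative rate, and let $(\log K)/n\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\rho<I_\infty$, there is an algorithm whose overlap tends to one in probability. It uses $K$, $\rho$ and the model parameters but no labels, and runs in time polynomial in $m$.
\item[(b)] If $\rho>I_\infty$, the overlap of every estimator tends to zero in probability, even if the labels are revealed.
\end{enumerate}
\end{theorem}

This is Shannon's decoding threshold, with the latent vectors as codewords and the classifiers as channel outputs. It is unchanged although the codebook is unknown. A related phenomenon for the centers of a Gaussian mixture was found in \cite{RBO}.

As an example, take $p=1-q=0.65$ and $\psi^\alpha=\eta^\alpha=0.8$. The critical number of instances is about $17.3\log K$ for $g=2$, $11.5\log K$ for $g=4$, and $5.7\log K$ for large groups.

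\paragraph{Scope.}
All our results are asymptotic, and we did not tune Algorithm~\ref{alg} for moderate $m$. The recovery thresholds concern all but a vanishing fraction of the classifiers. We do not determine the threshold for recovering every group without a single error.

\appendix

\section{Proof of Lemma \ref{lem:blocks}}

Among the partitions $\cP$ of $[g]$ that minimize $\sum_{B\in\cP}(H(B)-\rho)$, choose one with the most blocks. Merging a family $\cQ$ of blocks changes this sum by $(|\cQ|-1)\rho-T(\cQ)$. The change is nonnegative, which proves Eq.~\eqref{eq:merge}.

Splitting a block $B$ by a nontrivial partition $\cQ$ changes the sum by $T(\cQ)-(|\cQ|-1)\rho$. By the choice of $\cP$ this is strictly positive. Hence $\SI(B)>\rho$ whenever $|B|\ge2$, and all pairs within a block have $w_\theta>\rho$.

Conversely, suppose that $S$ meets exactly the blocks $B_1,\dots,B_r$, with $r\ge2$. Divergence decreases under marginalization, so
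\[
T(\{S\cap B_1,\dots,S\cap B_r\})\le T(\{B_1,\dots,B_r\})\le(r-1)\rho .
\]
Thus $\SI(S)\le\rho$, and pairs in different blocks have $w_\theta\le\rho$. \qed

\section{Proof of Lemma \ref{lem:shuffle}}

Let $X$ be the shuffled array, and let $\pi_k\in[J]^r$ give the positions of the $r$ entries of copy $k$. The law $\mu_0^{\otimes J}$ is invariant under the shuffles. So, given $\pi=(\pi_1,\dots,\pi_J)$, the divergence of the law of $X$ from it is $JD(\mu\|\mu_0)$. Therefore
\[
D(\mathsf M_J\|\mu_0^{\otimes J})=JD(\mu\|\mu_0)-I(\pi;X)=\sum_{k=1}^J\big[D(\mu\|\mu_0)-I(\pi_k;X|\pi_1,\dots,\pi_{k-1})\big].
\]
Given $\pi_1,\dots,\pi_{k-1}$, the entries at these positions are independent of $\pi_k$ and the remaining entries. The remaining entries form the same experiment with $j=J-k+1$ copies. It thus suffices to bound $I(\pi_1;X)$ from below in the experiment with $j$ copies.

Let $\pi'$ be uniform on $[j]^r$ and independent of everything else. Then $I(\pi_1;X)$ is the divergence between the laws of $(\pi_1,X)$ and $(\pi',X)$. Apply to both the map that reads off the $r$ entries at the given positions. By data processing,
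\[
I(\pi_1;X)\ge D(\mu\|\nu_j),
\]
where $\nu_j$ is the law of the entries at $\pi'$.

These entries come from $r$ independent, uniformly chosen copies. The coincidences among the chosen copies form the partition $\cQ$ with probability at most $j^{|\cQ|-r}$, and in that case the entries have law $\mu_\cQ$. Hence $\nu_j\le\sum_\cQ j^{|\cQ|-r}\mu_\cQ$. Since $D(\mu\|\mu_0)-D(\mu\|\nu_j)=\E\log(\nu_j(U)/\mu_0(U))$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:decouple}}

We start with a moment bound that is also used later. For a partition $\cQ$ of a set $S\subseteq[g]$, let
\[
\xi_\cQ=\log\frac{P^Y_S(f_S)}{\prod_{C\in\cQ}P_C^Y(f_C)} .
\]
Then $\E\xi_\cQ=T(\cQ)$, $\E e^{-\xi_\cQ}=1$ and $|\xi_\cQ|\le g\log(1/\beta)$. On this range $e^{-x}-1+x\ge\beta^gx^2/2$. Taking expectations gives
\begin{equation}\label{eq:var}
\E\xi_\cQ^2\le2\beta^{-g}\,T(\cQ).
\end{equation}

Given the labels and the counts, lists of different shapes are independent, so their divergences add. The number of shapes is bounded, so we may fix one shape $\cP$, with $r$ blocks. Given the labels, the groups of this shape are i.i.d. We apply Lemma~\ref{lem:shuffle} with $J=K_\cP\le K$, where $\mu$ is the joint law of the $r$ records of such a group, with $\theta$ integrated out. Expectations below are also over the labels and $\theta$.

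Fix a partition $\cQ$ of the $r$ blocks with $d=r-|\cQ|\ge1$, and identify each $C\in\cQ$ with the union of its blocks. Let $u$ be the rows of the group and $v$ its test vector. Let $p_C(u)$ be the likelihood of the rows $C$ given the labels and the true $\theta$, and let $\bar p_C(u)$ be its supremum over all $\theta$. The tags contribute exactly $M^d$ to $\mu_\cQ/\mu_0$. Since $\mu_C(u,v)\le\mu_C(u)$,
\begin{equation}\label{eq:factor}
\frac{\mu_\cQ}{\mu_0}\le M^d\ \prod_{C\in\cQ}\frac{\mu_C(u)}{p_C(u)}\ \prod_{B\in\cP}\frac{\bar p_B(u)}{\mu_B(u,v)}\ \cdot L,\qquad L=\frac{\prod_{C\in\cQ}p_C(u)}{\prod_{B\in\cP}p_B(u)} .
\end{equation}
Each factor in the first product has expectation $1$. Each factor in the second has expectation at most
\[
\sum_{u_B,v_B}\bar p_B(u)\le2^g(n+1)^{2^{g+1}}=K^{o(1)}.
\]
Indeed, the likelihood depends only on the joint type of $u_B$ and the labels, so each type contributes at most $1$ to the sum over $u_B$.

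Given $\theta$, $\log L$ is a sum of $n$ independent copies of a bounded variable $\xi$. This $\xi$ is the sum, over $C\in\cQ$, of the variables $\xi_{\{B\in\cP:B\subseteq C\}}$. Eq.~\eqref{eq:merge} gives $\E\xi\le d\rho'$, and Eq.~\eqref{eq:var} gives $\E\xi^2\le2g\beta^{-g}\E\xi$. So there is $c=c(g,\beta)$ such that for $0<\sigma\le1$,
\[
\E[e^{\sigma\xi}\,|\,\theta]\le\exp\big(\sigma(1+c\sigma)d\rho'\big).
\]
Fix $\sigma$ so small that $(1+c\sigma)(1-\eps)\le1-3\eps/4$. Then $\E L^\sigma\le K^{\sigma d(1-3\eps/4)}$.

There are at most $2g+1$ random factors in Eq.~\eqref{eq:factor}. Put $\gamma=\sigma/(2g+1)$. H\"older's inequality, together with $\E X^\sigma\le(\E X)^\sigma$ and $M\le K^{\eps/2}$, gives
\[
\E(\mu_\cQ/\mu_0)^\gamma\le K^{\gamma d(1-\eps/4)+o(1)} .
\]
By Jensen's inequality and subadditivity of $x\mapsto x^\gamma$, the expectation of the $j$-th term of Eq.~\eqref{eq:shuffle} is at most
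\[
\frac1\gamma\log\Big(1+K^{o(1)}\sum_{d=1}^{g-1}\big(K^{1-\eps/4}/j\big)^{\gamma d}\Big).
\]
This is $o(1)$ uniformly over $j\ge K^{1-\eps/8}$, and it is $O(\log K)$ for all $j$. The sum over $j\le K$ is therefore $o(K)$. \qed

\section{Proof of Theorem \ref{thm:groups}}

\subsection{Part (a)}

\paragraph{The labels.}
Given its label, the mean of a column is an average of $K$ independent variables in $[-1,1]$. By Eq.~\eqref{eq:reg}, its expectation in the positive class exceeds that in the negative class by at least $2\beta$. By Hoeffding's inequality, all $n$ means are within $\beta/4$ of their expectations, except with probability $2ne^{-K\beta^2/32}$. Both classes occur with probability tending to one. On these events step 1 returns the true labels, so we may analyze the algorithm with the true labels.

\paragraph{Sets that meet several groups.}
Let $\hat T$ denote empirical total correlation. For a set $A$ of classifiers, let $\Delta_A\ge0$ be the divergence of the empirical law of $f_A$ given $Y$ from the true one, averaged over the empirical law of $Y$. For a partition $\cQ$ of $S$, expanding the logarithms gives
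\begin{equation}\label{eq:identity}
\hat T(\cQ)=\bar\xi_\cQ+\Delta_S-\sum_{C\in\cQ}\Delta_C,
\end{equation}
where $\bar\xi_\cQ$ is the sample mean of $\xi_\cQ$.

Suppose $S$ meets $r\ge2$ groups, and let $\cQ$ be its partition by groups. Then $\xi_\cQ=0$, so $\hat T(\cQ)\le\Delta_S$. In turn, $\Delta_S$ is at most the divergence of the empirical law of $(Y,f_S)$ from the true law. The method of types \cite[Ch.~11]{CT} therefore gives
\begin{equation}\label{eq:types}
\Pr\big(n\,\widehat{\SI}(S)>x\big)\le(n+1)^{2^{|S|+1}}e^{-(r-1)x},\qquad x\ge0 .
\end{equation}
At most $2^{g^2}K^{r-1}$ sets meet a given group and $r-1$ other groups. Take $x=t$ and sum over these sets and over $2\le r\le g$. The probability that any of them is accepted is $O((n+1)^{-2^{g+1}})=o(1)$.

\paragraph{Sets within a group.}
Bounding the divergence by the $\chi^2$ distance gives $\E[n\Delta_A]\le2^{g+1}$. Eqs.~\eqref{eq:var} and \eqref{eq:identity} then imply
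\[
\E|n\hat T(\cQ)-nT(\cQ)|=O\big(1+\sqrt{nT(\cQ)}\big).
\]
Recall that $t=(1+o(1))\log K$. Suppose that $nT(\cQ)/(|\cQ|-1)$ is above $(1+\eps)\log K$, or at most $(1-\eps)\log K$. By Markov's inequality, its empirical version falls on the other side of $t$ with probability $O(1/\sqrt{\log K})$.

A group has boundedly many subsets and partitions. So with probability $1-o(1)$, all its subsets with $\SI>(1+\eps)\rho$ are accepted, none with $\SI\le(1-\eps)\rho$ is accepted, and no accepted set meets both the group and its complement. The group is then a union of clusters, and all its strong pairs are joined. By Lemma~\ref{lem:blocks}, each of its accepted subsets lies within a block of $\cP_{(1-\eps)\rho}$, so no weak pair is joined. \qed

\subsection{Part (b)}

Apply Lemma~\ref{lem:decouple} with $\rho'=(1-\eps)\rho$, $M=\lfloor K^{\eps/2}\rfloor$ and constant test vectors. Run the procedure without showing it the tags, and let $N=K^{1+o(1)}$ bound the length of its list. Fix $\delta>0$ and let $l=\lceil\delta K\rceil$. Let $A$ be the event that the list contains $l$ pairs, whose members lie in $2l$ distinct blocks, such that the two tags in each pair agree.

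A weak pair lies in two different blocks of one group, and these have the same tag. So $A$ occurs whenever at least $l$ groups have a weak pair on the list.

Under $\mathsf M_0$, the tags of the blocks are i.i.d.\ and independent of the list. Hence
\[
{\Pr}_0(A)\le\binom Nl M^{-l}\le\Big(\frac{eN}{lM}\Big)^l\le e^{-K}
\]
for large $K$. By data processing, $\Pr(A)\log(1/\Pr_0(A))\le\E D(\mathsf M\|\mathsf M_0)+\log2=o(K)$, and so $\Pr(A)\to0$. Each group has at most $g^2$ pairs and $\delta$ is arbitrary, which proves the claim. \qed

\section{Proof of Theorem \ref{thm:meta}}

\subsection{Parts (a) and (c)}

The bound $\cE(\rho)\le\cE_*<\infty$ follows from H\"older's inequality,
\[
\big(\E_{P^+}e^{-\Phi/\lambda}\big)^\lambda\big(\E_{P^-}e^{\Phi/(1-\lambda)}\big)^{1-\lambda}\ge\sum_zP^+(z)^\lambda P^-(z)^{1-\lambda}.
\]
Choose $\phi$ and $\lambda$ within $\eps/2$ of the supremum in Eq.~\eqref{eq:E}. By uniform approximation and symmetrization, we may take $\phi$ to be a polynomial. Put
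\[
a_+=\int\log\E_{P^+}e^{-\Phi_\theta/\lambda}d\Lambda,\qquad a_-=\int\log\E_{P^-}e^{\Phi_\theta/(1-\lambda)}d\Lambda,\qquad\tau=\lambda(1-\lambda)(a_--a_+).
\]
The $\Lambda$-probability that some link strength is within $\delta$ of $\rho$ tends to zero with $\delta$. So by Theorem~\ref{thm:groups}(a), the clusters coincide with $\cP_\rho(\theta_k)$ for all but $o_P(K)$ groups. Also $\hat\theta_B-\theta_B\to0$ in probability, uniformly over the subsets $B$ of a group and over its law. Since $\phi$ is bounded and uniformly continuous,
\[
\max_{f}\Big|\sum_B\phi(\hat\theta_B,f_B)-\sum_k\Phi_{\theta_k}(f^{(k)})\Big|=o_P(K),
\]
where $f^{(k)}$ denotes the predictions of group $k$.

Apply Chernoff's bound to the second sum, and the law of large numbers to the $\theta_k$. The error probabilities in the two classes are at most
\[
\exp\big(K(a_++\tau/\lambda)+o_P(K)\big)\qquad\text{and}\qquad\exp\big(K(a_--\tau/(1-\lambda))+o_P(K)\big).
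\]
Both coefficients of $K$ equal $\lambda a_++(1-\lambda)a_-\le-\cE(\rho)+\eps/2$. This proves (a).

Now suppose that the blocks are independent given $Y$, and take
\[
\phi(\vartheta,z)=\lambda(1-\lambda)\log\frac{\max(\vartheta^+(z),\beta)}{\max(\vartheta^-(z),\beta)} .
\]
Then $\Phi_\theta=\lambda(1-\lambda)\log(P^+/P^-)$. H\"older's inequality is an equality, and $a_+=a_-$, so $\tau=0$. The rule \eqref{eq:rule} then depends on neither $\lambda$ nor $\Lambda$, and the above analysis applies for every $\lambda$. This proves (c). \qed

\subsection{Part (b)}

We first find a tilted law for each class, at a cost of at most $\cE(\rho)$ per group. We then show that the learner cannot separate the two tilted laws.

\paragraph{Step 1: the tilted laws.}
For measurable families $Q=(Q_\theta^+,Q^-_\theta)$ of distributions on $\{\pm1\}^g$, let
\[
G(Q;\lambda,\phi)=\int\Big[\lambda D(Q^+_\theta\|P^+)+(1-\lambda)D(Q^-_\theta\|P^-)+\E_{Q^+_\theta}\Phi_\theta-\E_{Q^-_\theta}\Phi_\theta\Big]d\Lambda .
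\]
By the Gibbs variational formula, $\cE(\rho)=\sup_{\lambda,\phi}\min_QG$. The families $Q$ form a convex, weakly compact subset of $L^2(\Lambda)$. The function $G$ is convex and norm continuous in $Q$, hence weakly lower semicontinuous. It is affine and continuous in $(\lambda,\phi)$, which range over a convex set. Under these conditions Sion's minimax theorem \cite{Sion} gives $\cE(\rho)=\min_Q\sup_{\lambda,\phi}G$.

Fix a minimizer $Q$. The block scores form a linear space and the supremum is finite, so the terms in $\phi$ must cancel. Thus
\begin{equation}\label{eq:primal}
\int\big(\E_{Q_\theta^+}\Phi_\theta-\E_{Q_\theta^-}\Phi_\theta\big)d\Lambda=0\ \text{ for all }\phi,\qquad\max_{y=\pm}\int D(Q^y_\theta\|P^y)\,d\Lambda=\cE(\rho).
\end{equation}

For a level $\rho'$, define a finite measure $\Gamma^y_{\rho'}$ as follows. Draw $\theta\sim\Lambda$ and $v\sim Q^y_\theta$, order each block $B\in\cP_{\rho'}(\theta)$ at random, and place a unit mass at each $(\theta_B,v_B)$. Then take the expectation. Every continuous function can be symmetrized into a block score, so the first part of Eq.~\eqref{eq:primal} says that $\Gamma_\rho^+=\Gamma_\rho^-$.

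Fix $0<\rho'<\rho$, and let $\zeta$ be the $\Lambda$-probability that $\cP_{\rho'}(\theta)\ne\cP_\rho(\theta)$. By our assumption on $\rho$, we have $\zeta\to0$ as $\rho'\uparrow\rho$. Moreover,
\begin{equation}\label{eq:gamma}
\|\Gamma_{\rho'}^+-\Gamma_{\rho'}^-\|_1\le4g\zeta .
\end{equation}

\paragraph{Step 2: comparison with product laws.}
For each $y$, draw $V^y\in\{\pm1\}^m$ with independent groups of laws $Q^y_{\theta_k}$. Form the lists of Lemma~\ref{lem:decouple} at level $\rho'$, with test vectors $V^y$ and $M=1$. Next, order the classifiers within each record at random, pool all records with the same block size $s$, and shuffle each pool. We use the same permutations for both values of $y$.

Condition on the labels and the counts. Let $N_s$ be the size of pool $s$, let $\bar\mu^y_s$ be the law of one of its records, and let $\nu^y=\bigotimes_s(\bar\mu_s^y)^{\otimes N_s}$. One can sample from $\nu^y$ by first choosing for each record, independently, the list it comes from, with probabilities $K_\cP/N_s$. Conditioning on every list being chosen exactly $K_\cP$ times gives the pooled version of $\mathsf M_0$. These counts are the most likely ones, so the conditioning event has probability at least $(m+1)^{-O(1)}$. Hence the pooled version of $\mathsf M_0$ is at most $(m+1)^{O(1)}\nu^y$ pointwise. By Lemma~\ref{lem:decouple} and data processing, the true law of the pools has expected divergence $o(K)+O(\log m)$ from $\nu^y$.

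Let $W$ consist of the labels, the counts, the pooled records without their test entries, the independent random order that turns them into $Z$, and the learner's internal randomness. Then $W$ determines $\hat h$. By the chain rule,
\begin{equation}\label{eq:close}
\E D\big(\mathrm{law}(V^y|W)\,\|\,\nu_W^y\big)=o(K),
\end{equation}
where $\nu^y_W$ is the product, over the records, of the conditional laws $\bar\mu_s^y(\cdot|u)$ of the test entries given the rows $u$.

The law of $u$ under $\bar\mu^y_s$ does not depend on $y$. Hence
\begin{equation}\label{eq:tv}
\E\sum_{\text{records}}\mathrm{TV}\big(\bar\mu^+_s(\cdot|u),\bar\mu_s^-(\cdot|u)\big)=\frac12\,\E\sum_sN_s\|\bar\mu_s^+-\bar\mu_s^-\|_1\le2g\zeta K+O(\sqrt K).
\end{equation}
To see the inequality, note that the measure $\sum_sN_s\bar\mu^y_s$ is linear in the counts $K_\cP$. Replacing the counts by their means changes it by $O(\sqrt K)$ in expectation. The result is the image of $K\Gamma^y_{\rho'}$ under the kernel that draws the rows $u$ from $\theta_B$ given the labels. This kernel does not depend on $y$, so Eq.~\eqref{eq:gamma} applies.

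\paragraph{Step 3: one tilted law lies near an error set.}
We use Marton's transportation inequality \cite{Marton} in the following form. If $\nu$ is a product law with at most $m$ factors, and $F$ changes by at most $g$ when one factor's coordinate is changed, then for every law $\nu'$,
\[
|\E_{\nu'}F-\E_\nu F|\le g\sqrt{mD(\nu'\|\nu)/2}.
\]
Choose $y=y(W)$ such that $A=\{v:\hat h(v)\ne y\}$ has $\nu_W^+(A)\ge1/2$. Let $F(v)$ be the Hamming distance from $v$ to $A$.

Taking $\nu'=\nu_W^+(\cdot|A)$ shows that $F$ has mean $O(\sqrt K)$ under $\nu^+_W$. Coupling $\nu_W^+$ and $\nu_W^-$ record by record, the mean under $\nu_W^-$ exceeds this by at most $g$ times the sum of total variation distances in Eq.~\eqref{eq:tv}. A second use of Marton's inequality, with Eq.~\eqref{eq:close}, gives
\[
\E F(V^{y(W)})\le2g^2\zeta K+o(K).
\]
Given $W$ and the ensemble, $V^y$ has the law $\mathbf Q=\bigotimes_kQ^y_{\theta_k}$. So for any $\kappa\in(0,1)$, Markov's inequality shows that
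\begin{equation}\label{eq:near}
\mathbf Q(F\le\kappa K)\ge\tfrac12\quad\text{with probability at least }1-4g^2\zeta/\kappa-o(1).
\end{equation}

\paragraph{Step 4: change of measure.}
Let $\mathbf P=\bigotimes_kP_k^y$ be the true law of $f$ given $Y=y$. Under $\mathbf Q$, the variable $\log(\mathbf Q/\mathbf P)$ is a sum of $K$ independent terms of uniformly bounded variance. By Eq.~\eqref{eq:primal} and the law of large numbers, its mean is at most $K\cE(\rho)+o_P(K)$ for both values of $y$. So with probability tending to one, it is at most $K(\cE(\rho)+\eps/3)$ on a set of $\mathbf Q$-measure at least $3/4$. Together with Eq.~\eqref{eq:near}, this gives
\[
\mathbf P(F\le\kappa K)\ge\tfrac14e^{-K(\cE(\rho)+\eps/3)} .
\]
Flipping one prediction changes $\mathbf P$ by a factor of at most $1/\beta$, and a Hamming ball of radius $\kappa K$ has at most $(eg/\kappa)^{\kappa K}$ points. Hence
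\[
\mathbf P(F\le\kappa K)\le\Big(\frac{eg}{\kappa\beta}\Big)^{\kappa K}\mathbf P(A).
\]
Fix $\kappa$ so small that $\kappa\log(eg/(\kappa\beta))\le\eps/3$. Then
\[
\err(\hat h)\ge\Pr(Y=y)\,\mathbf P(A)\ge e^{-K(\cE(\rho)+\eps)}
\]
with probability at least $1-4g^2\zeta/\kappa-o(1)$. The event $\err(\hat h)\ge e^{-K(\cE(\rho)+\eps)}$ does not involve $\rho'$. Letting $\rho'\uparrow\rho$ completes the proof. \qed

\section{Proof of Corollary \ref{cor}}

Let $T_s$ be the total correlation of $s$ single members of a group. Independence given $\alpha$ implies $T_s=sI_\infty-I(\alpha;f_1,\dots,f_s|Y)$, so $T_1=0$ and $T_s=(s-1)I_s$. By exchangeability, the increments $T_s-T_{s-1}=I(f_s;f_1,\dots,f_{s-1}|Y)$ are nondecreasing. Hence $I_s$ is nondecreasing, and clearly $I_s\to I_\infty$.

A partition of $s$ members into parts of sizes $s_1,\dots,s_r$ has total correlation $T_s-\sum_lT_{s_l}\ge(r-1)I_s$, with equality for singletons. So every set of size $s$ has $\SI=I_s$, and every link strength equals $I_g$. The partition $\cP_\rho$ thus has one block if $\rho<I_g$, and consists of singletons if $\rho>I_g$. In the second case $\Phi$ is an affine function of $\sum_az_a$. All claims except the strict inequality now follow from Theorems~\ref{thm:groups} and~\ref{thm:meta}.

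Let $g\ge3$ and $\rho>I_g$. The log-likelihood ratio of a group is
\[
\ell(z)=\log\frac{px+1-p}{qx+1-q},\qquad x=\frac{\Pr(z|\alpha=1)}{\Pr(z|\alpha=-1)},
\]
and $\log x$ is a nonconstant affine function of $\sum_az_a$. Suppose that $\ell$ is also affine in $\sum_az_a$. Then for some constants $c$ and $b$, the equation $px+1-p=cx^b(qx+1-q)$ has at least four positive solutions. By Descartes' rule of signs, a nonzero combination of four real powers of $x$ has at most three positive zeros. So the equation holds for all $x>0$. Letting $x\to0$ gives $b=0$, and then $p=q$, a contradiction.

Let $Q\propto(P^+)^\lambda(P^-)^{1-\lambda}$, with $\lambda$ attaining $\cE_*$. Then $D(Q\|P^+)=D(Q\|P^-)=\cE_*$ \cite[Sec.~11.9]{CT}. The gradient of $D(\cdot\|P^y)$ at $Q$ is a nonzero multiple of $\ell$ plus a constant, so it is not in the span of $1$ and $\sum_az_a$. We can therefore perturb $Q$ to a law $Q^y$ with the same mean of $\sum_az_a$ and with $D(Q^y\|P^y)<\cE_*$. For this pair the terms in $\phi$ cancel in $G$. Thus $\cE(\rho)\le\max_yD(Q^y\|P^y)<\cE_*$. \qed

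\section{Proof of Theorem \ref{thm:large}}

\paragraph{Part (a).}
Step 1 of Algorithm~\ref{alg} recovers the labels as before, since that argument did not use a bound on $g$. Choose constants $s$ and $\eps>0$ with $I_s>(1+2\eps)\rho$. Let $l=\min(g,\log^2K)$, and form a reference set $R$ by including each classifier independently with probability $l/g$. With probability tending to one, every group has between $l/2$ and $2l$ members in $R$. Condition on such an $R$.

Accept a set $S$ of size $s$ if $\widehat{\SI}(S)>(1+\eps)\rho$. For each classifier $i$, let $R_i$ be the union of $S\cap R$ over the accepted sets with $i\in S\subseteq R\cup\{i\}$. Place $i$ and $j$ in the same cluster if $R_i=R_j$. This takes time polynomial in $m$.

Fix $i$. Among the sets examined for $i$, at most $O(l^sK^{r-1})$ meet exactly $r$ groups. By Eq.~\eqref{eq:types}, the probability of accepting any of those with $r\ge2$ is at most $K^{-\eps+o(1)}$. Each of the $O(l^s)$ sets within the group of $i$ has $\SI=I_s$. By Hoeffding's inequality and the continuity of $\SI$, it is rejected with probability $e^{-\Omega(n)}=K^{-\Omega(1)}$. Since $l\to\infty$, with probability $1-o(1)$ the set $R_i$ is exactly the intersection of $R$ with the group of $i$. The overlap therefore tends to one.

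\paragraph{Part (b).}
Choose $\eps>0$ with $I_\infty<(1-3\eps)\rho$, and let $\mathbf c(i)$ be the group of classifier $i$. Let $L_k$ be the law of a row of $Z$ given the $n$ latent values of group $k$, and put $\bar L=K^{-1}\sum_kL_k$. Let $L_0$ be the law of a row given only the labels. Define $p_i(k)=L_k(Z_i)/(K\bar L(Z_i))$.

By the law of large numbers, $L_{\mathbf c(i)}(Z_i)\le K^{1-2\eps}L_0(Z_i)$ with probability $1-o(1)$. Given the labels and the latent values, $Z_i$ has law $\bar L$, so $\bar L(Z_i)\ge K^{-\eps}L_0(Z_i)$ except with probability at most $K^{-\eps}$. Call $i$ \emph{ambiguous} if $p_i(\mathbf c(i))\le K^{-\eps}$. We have shown that all but an expected $o(m)$ classifiers are ambiguous.

Suppose for the moment that the $\mathbf c(i)$ are i.i.d.\ and uniform. Given $Z$, the labels and the latent values, they are then independent with laws $p_i$. Fix a matching of clusters to groups and a set of $\lceil\delta m\rceil$ classifiers. The probability that all of them are ambiguous and correctly assigned is at most $K^{-\eps\delta m}$. There are at most $(m+1)^K$ matchings and $2^m$ sets.

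Finally, the uniform law on assignments with equal group sizes has density at most $K^m(g!)^K/m!\le e^m$ with respect to the i.i.d.\ law. So in our model, the probability that some matching correctly assigns $\delta m$ ambiguous classifiers is at most
\[
(2e)^m(m+1)^KK^{-\eps\delta m}.
\]
Since $m=gK$ with $g,K\to\infty$, this tends to zero for every $\delta>0$. \qed

\end{document}
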